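\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bits}{\{0,1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\adv}{\mathcal A}
\newcommand{\cls}{\mathcal C}
\newcommand{\ram}{\mathsf{ram}}
\newcommand{\cir}{\mathsf{circ}}
\newcommand{\pk}{\mathsf{pk}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\dk}{\mathsf{dk}}
\newcommand{\vk}{\mathsf{vk}}
\newcommand{\pp}{\mathsf{pp}}
\newcommand{\cm}{\mathsf{cm}}
\newcommand{\nonce}{\mathsf{nonce}}
\newcommand{\pcrs}{\mathsf{crs}_P}
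\newcommand{\vcrs}{\mathsf{crs}_V}
\newcommand{\alg}[1]{\mathsf{#1}}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{The Price of an Identity\\[0.4em]
{\large Non-Amortizable Arguments from Lattices and Worst-Case Hardness}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mechanism that pays registered identities needs each identity to carry a cost that its operator cannot share. Anchuri, Berger, Campanelli and Mamageishvili formalize this as \emph{non-amortizability} of a succinct argument, and prove it for one scheme in the generic group model with a random oracle. They ask whether the overhead can be raised generically, and whether such bounds hold outside idealized models.

We reduce both questions to worst-case complexity. Our operators choose their own keys, hold any polynomial number of them, and preprocess for any polynomial time before a random block nonce arrives. Let $\beta\in[0,1]$ be the best exponent for which non-uniform algorithms tabulate every time-$s$ program in amortized time $s^{\beta}$ per entry, and let $\eta>0$.

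Unconditionally, every oracle-free scheme of cost $T$ with $\ell$-bit claims can be amortized to time $\ell T^{\beta+\eta}$ per identity, for infinitely many security parameters. Conversely, under LWE and circular-secure Ring-LWE, we transform any scheme into one that costs at least $s^{\beta-\eta}$ per identity in expectation. The transformation uses a trusted setup and adds $s^{1+\eta}$ to the proving time and $s^\eta$ to the proof. Under these assumptions, $\beta$ is therefore exactly the best exponent of expected per-identity cost.

Under plain LWE, and the hypothesis that circuit unsatisfiability requires nearly exhaustive search even with nondeterminism and advice, the transformation meets the original definition with overhead $s^{1-\eta}$ and negligible failure probability. The same hypothesis for formulas gives a non-amortizable proof of work with square-root verification time that uses no setup and no cryptography.
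\end{abstract}

\section{Introduction}

An optimistic rollup depends on somebody re-executing its transactions. Attention mechanisms pay nodes to do so. The chain sees only keys, however, and one operator can register many keys behind a single execution.

Anchuri, Berger, Campanelli and Mamageishvili~\cite{ABCM} show how much depends on the cost $d_a$ of one more key. If a node costs $c$ and the total reward is non-decreasing, an equilibrium with one key per operator has at most $1+2d_a/c$ operators. To give $d_a$ a cryptographic basis, they define \emph{arguments with registered provers}. Such an argument is \emph{non-amortizable with overhead $\Delta$} if proofs under $n$ keys take time about $n\Delta$, for every polynomial $n$. For their variant of the TRACE mechanism they prove an overhead logarithmic in the trace length, against a linear honest cost. The proof takes place in the generic group model with a random oracle.

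\paragraph{Leaving the idealized model.}
In an idealized model, a lower bound counts oracle calls. A real operator holds the code of the hash function and of the group law. It wants to run one known program on very many inputs, and it may use any algorithm to do so. Counting oracle calls says nothing about such algorithms. Accordingly, the conclusion of~\cite{ABCM} asks whether non-amortizability holds outside idealized models, and whether a generic transformation can raise the overhead of a given argument.

\paragraph{Why known proofs of work do not suffice.}
Standard-model proofs of work are non-amortizable over \emph{independently and honestly sampled} puzzles~\cite{BGJ,BRSV}. Here, all identities share one reference string and one short nonce per block. Their number may far exceed the length of both, and the operator chooses the keys. The instances are thus both correlated and adversarial. The choice of assumption also needs care, since the exponential time hypothesis has recently been announced to be false~\cite{Ope,Cla}. We therefore look for an assumption that is necessary as well as sufficient.

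\subsection{Our Contributions}

\paragraph{The exact exponent of non-amortizability.}
We define the \emph{batching exponent} $\beta$, which measures the worst-case amortized cost of computing truth tables. In an experiment with operator-chosen keys and preprocessing, no oracle-free scheme with short claims has an expected overhead whose exponent exceeds $\beta$ (Theorem~\ref{thm:limit}). Under LWE and circular-secure Ring-LWE, an explicit scheme comes arbitrarily close to $\beta$ (Corollary~\ref{cor:exact}). The scheme does not depend on the value of $\beta$. It therefore stays optimal in this sense, whatever batching algorithms are found, as long as the lattice assumptions hold.

\paragraph{A generic transformation.}
The scheme comes from a transformation that applies to any argument with registered provers and preserves its other properties (Theorem~\ref{thm:main}). Assume plain LWE and that circuit unsatisfiability is hard for nondeterministic algorithms (Hypothesis~N in Definition~\ref{def:hyp}). Then the result satisfies the definition of~\cite{ABCM} with overhead $T^{1-\eta}$, where $T$ is the total honest proving time and $\eta>0$ is arbitrary. Under these assumptions both questions above have a positive answer.

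\paragraph{A construction without cryptography.}
Under Hypothesis~N for formulas, we give an algebraic proof of work with no setup (Theorem~\ref{thm:alg}). One short challenge serves any polynomial number of adversarially chosen identities, and an attempt to amortize succeeds with probability $2^{-s^{\Omega(1)}}$ at difficulty $s$. Verification takes time about $\sqrt s$.

\paragraph{Roadmap.}
Section~\ref{sec:overview} explains the ideas and reviews related work. Section~\ref{sec:model} gives the definitions and the upper limit. Section~\ref{sec:transform} presents the transformation. Section~\ref{sec:alg} presents the algebraic construction and the limitations of our results. Proofs are in the appendices.

\section{Overview}
\label{sec:overview}

\paragraph{The attack that every scheme must survive.}
Fix a block, and consider the program that, on input $j$, derives the $j$-th key pair and proves under it. The operator wants the truth table of this program. Any general method for computing truth tables cheaply therefore amortizes every scheme. We build a scheme for which every successful attack is such a method.

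\paragraph{The construction.}
The reference string contains a homomorphic encryption of a dummy program. On each block, an identity evaluates the encrypted program on the nonce and on a hash of its key. It publishes the short resulting ciphertext, with a delegation proof that the evaluation was correct. Nobody ever decrypts.

\paragraph{Putting the attacker to work.}
The reduction encrypts a program $P$ of its choice in place of the dummy. The difficulty is that the attacker chooses its keys, and so seems to choose where $P$ is evaluated. We therefore also encrypt a pseudorandom function that assigns keys to entries of the truth table, and a mask that assigns nonces to blocks of entries. The attacker sees neither. Any $n$ keys then cover a whole block of about $n/\kappa$ entries, where $\kappa$ is a small security parameter. The reduction selects the block by selecting the nonce.

The same ciphertext and the same attacker state serve all blocks. For a long enough table, encryption and preprocessing vanish in the amortized cost. This is why neither the number of keys nor the preprocessing time has to be bounded in advance.

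\paragraph{From expected cost to negligible failure.}
This argument bounds the expected number of proofs per unit of time, which is the quantity that matters to a risk-neutral operator. The definition of~\cite{ABCM} also excludes attacks that succeed with a small inverse-polynomial probability. A reduction cannot afford to repeat such an attack until it works. A nondeterministic reduction can instead guess the coins on which it works. It might then also guess coins on which a false delegation proof is accepted. We prevent this by fixing a polynomial list of random tapes and requiring many of them to agree.

\subsection{Related Work}

Resistance to amortization is already a requirement of the pricing functions of Dwork and Naor~\cite{DN}. The closest earlier result is by Bitansky et al.~\cite{BGJ}. They build proofs of work from randomized encodings and a worst-case assumption that is necessary. Each of their puzzles is sampled by a party that knows its solution, so an operator cannot be left to sample its own. Ball, Rosen, Sabin and Vasudevan~\cite{BRSV} prove non-amortizability from the orthogonal vectors conjecture, for independently sampled challenges and with a failure probability that is not negligible. Ball et al.~\cite{BGH} base permissionless consensus on such conjectures and a random beacon. Maleki et al.~\cite{MSLS} obtain a recurring per-identity cost from delay functions. They assume the absence of batching, and justify it in generic groups.

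Hiding a worst-case instance behind an encryption of a dummy is a known idea. It appears in delegation~\cite{CKV}, and Jaques et al.~\cite{JMRR} use it to obtain sequential functions from a minimal assumption. What we add is the treatment of unboundedly many adversarial inputs under one ciphertext, the tolerance of preprocessing, and the matching converse.

Nondeterministic reductions have been used to exclude very small success probabilities by Feige and Lund~\cite{FL}, Drucker~\cite{Dru}, and Ball and Crawford-Kahrl~\cite{BCK}. Ilango and Lombardi~\cite{IL} combine obfuscation with nondeterministic hardness of circuit unsatisfiability to obtain optimal direct product theorems. Those theorems make the success probability fall with the number of instances, whereas we need the running time to grow with it. The polynomial in Section~\ref{sec:alg} adapts the Merlin--Arthur proofs of Williams~\cite{Wil} and of Bj\"orklund and Kaski~\cite{BK}.

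\section{Non-Amortizability under Open Registration}
\label{sec:model}

\subsection{Modeling choices}

Algorithms are word RAMs with logarithmic word size and random access to their input. Each output word costs a step. An oracle call is charged for the words of its query and its answer. Adversaries are non-uniform, also in all cryptographic assumptions: they start with polynomial advice in memory. A run can be undone at constant-factor cost by logging its writes. The notation $\tO$ hides polylogarithmic factors, and logarithms are binary.

An argument with registered provers~\cite[Def.~3.1]{ABCM} consists of algorithms
\begin{gather*}
(\pcrs,\vcrs)\gets\alg{Setup}(1^\lambda),\qquad
(\sk,\pk)\gets\alg{Keygen}(\pcrs),\qquad
\cm=\alg{Com}(\pcrs,\vec a),\\
\pi\gets\alg{Prove}(\pcrs,\sk,\vec a,\nonce),\qquad
\alg{Vfy}(\vcrs,\pk,\cm,\nonce,\pi)\in\bits .
\end{gather*}
We call any such tuple a \emph{scheme}, and assume that $\sk$ contains $\pk$. Only $\alg{Prove}$ and $\alg{Vfy}$ may query a random oracle. The scheme is \emph{oracle-free} if they do not.

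We use the five basic properties of~\cite[Defs.~3.2--3.6]{ABCM}. These are perfect completeness, binding of $\alg{Com}$, succinctness, knowledge soundness (black-box extraction of an opening of $\cm$), and designated proving. The last says that without $\sk$ it is infeasible to prove for a new pair $(\cm,\nonce)$, even given a proving oracle.

In the non-amortizability experiment of~\cite[Def.~3.7]{ABCM}, the adversary receives $\pcrs$, a sampled message $\vec a$, and $n=\poly(\lambda)$ honestly generated key pairs. It wins by outputting a nonce and accepting proofs under all $n$ keys. Overhead $\Delta$ means that adversaries of time $o(n\Delta)$ win with negligible probability. We call this the \emph{original definition}.

An actual operator generates its own keys and prepares before a block arrives. The next experiment allows both. Our transformation is analyzed in both experiments.

\subsection{Definitions}

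\begin{definition}[Open registration]
\label{def:open}
An adversary is a pair $(\adv_0,\adv_1)$. After setup, $\adv_0(\pcrs)$ runs for an arbitrary polynomial time and leaves a memory state. A uniform $\nonce\in\bits^\lambda$ is drawn. Starting from that state, $\adv_1(\nonce)$ runs for at most $\tau=\poly(\lambda)$ steps and outputs triples $(\pk,\cm,\pi)$. Let $X\le\tau$ be the number of distinct keys that occur in a triple accepted with this nonce.

The scheme has \emph{expected overhead} $\Delta$ if, for every adversary, $\E[X]\le\tau/\Delta$ for all large $\lambda$. It has \emph{strict overhead} $\Delta$ if, for every adversary, $\Pr[X>\tau/\Delta]$ is negligible.
\end{definition}

It is convenient to isolate the part of a scheme that forces the work.

\begin{definition}[Labelled puzzle]
A labelled puzzle of difficulty $s$ has a polynomial-time generator $\alg{Gen}(1^s)\to(\pp,\vk)$, where $\pp$ contains $\vk$. For a challenge $\rho$ and a label $u\in\bits^\kappa$, the algorithm $\alg{Solve}(\pp,\rho,u)$ outputs a solution $z$ that $\alg{Check}(\vk,\rho,u,z)$ always accepts.

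Expected and strict overhead are as in Definition~\ref{def:open}, with $s$ as the asymptotic parameter. Here $\adv_0$ receives $\pp$, and $\adv_1$ receives a uniform $\rho$ and outputs pairs $(u,z)$. The variable $X$ counts the distinct labels in accepted pairs.
\end{definition}

\subsection{The Batching Exponent}

We consider two classes $\cls\in\{\ram,\cir\}$ of programs with one output bit. In $\ram$, an \emph{$s$-program} is a string of $s$ bits, which a fixed universal RAM runs for at most $s$ steps. In $\cir$, it is a Boolean circuit with at most $s$ gates.

\begin{definition}[Batching exponent]
A number $\gamma\ge0$ is \emph{achievable} for $\cls$ if there is a constant $a\ge1$ such that the following holds for infinitely many $s$. For some $k\le a\log s$, a randomized algorithm with $s^a$ bits of advice, given any $s$-program $P$, outputs $(P(x))_{x\in\bits^k}$ in time $2^ks^\gamma$ with probability at least $2/3$. We write $\beta_\cls$ for the infimum of the achievable numbers, and $\beta=\beta_\ram$.
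\end{definition}

Evaluating entry by entry gives $\beta_\cls\le1$. Say that a scheme has \emph{cost} $T$ if $T$ bounds the lengths of $\pcrs$ and of messages, the time of $\alg{Keygen}$, and the time of $\alg{Prove}$ on $\lambda$-bit nonces. It has \emph{$\ell$-bit claims} if $|\pk|+|\cm|+|\pi|\le\ell$.

\begin{theorem}[Upper limit]
\label{thm:limit}
Let $\Pi$ be an oracle-free scheme with completeness and designated proving. Suppose it has cost $T=\lambda^b$ for a constant $b\ge1$, and $\ell$-bit claims with $\ell\le T$. Then for every $\eta>0$, $\Pi$ does not have expected overhead $\ell\,T^{\beta+\eta}$.
\end{theorem}

This applies to a scheme analyzed with generic groups or random oracles as soon as they are instantiated. The following hypotheses are sufficient conditions for the largest possible overhead.

\begin{definition}[Hypotheses R and N]
\label{def:hyp}
\emph{Hypothesis R} states that for every $\theta>0$ and all large $M$, no bounded-error randomized algorithm with time and advice at most $2^{(1-\theta)M}$ decides satisfiability of circuits with $M$ inputs and at most $2^{\theta M}$ gates. \emph{Hypothesis N} states the same for nondeterministic algorithms that must accept exactly the unsatisfiable circuits. \emph{Hypothesis N for formulas} is Hypothesis~N with formulas in place of circuits.
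\end{definition}

To contradict one of them it suffices, for infinitely many $s$, to handle $M=\Theta(\log s)$ inputs and $s^{\Omega(1)}$ gates with time and advice $2^Ms^{-\Omega(1)}$.

The algorithms announced in~\cite{Ope,Cla} concern CNFs of bounded width. To our knowledge they do not refute these hypotheses, whose instances have exponential size. Such instances include the $k$-orthogonal-vectors problem for large $k$, which those algorithms are not known to speed up~\cite{Chu}. Our characterization of expected overhead uses none of these hypotheses.

\begin{proposition}
\label{prop:R}
Hypothesis R implies $\beta_\ram=\beta_\cir=1$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:limit}.

\section{The Transformation}
\label{sec:transform}

\paragraph{Ingredients.}
Fix $\epsilon\in(0,1/13)$ and a class $\cls$. The ingredients run with security parameter $\kappa=\lceil s^\delta\rceil$, for a constant $\delta>0$ chosen below. Thus negligible in $\kappa$ and negligible in $s$ mean the same. The degree of each $\poly(\kappa)$ is independent of $\delta$.

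We use a pseudorandom function $F_K:\bits^\kappa\to\bits^\kappa$ and a collision-resistant hash function $h:\bits^*\to\bits^\kappa$. Both follow from LWE and take time $\poly(\kappa)$ per $\kappa$-bit block. Write $v_{[i]}$ for the first $i$ bits of $v$. Let $w=(P,m,k,r,K)$ consist of an $s$-program $P$ on $m$-bit inputs, integers $0\le k\le m\le\kappa$, a mask $r\in\bits^\kappa$ and a key $K$. Define
\begin{equation}
\label{eq:U}
U(w;\rho,u)=P\bigl((\rho\oplus r)_{[m-k]}\,\big\|\,F_K(u)_{[k]}\bigr),
\qquad \rho,u\in\bits^\kappa .
\end{equation}
All tuples $w$ are encoded with the same length, and $w_0$ is a fixed dummy tuple. We need two published tools.

\begin{enumerate}[label=(I\arabic*),leftmargin=*]
\item \emph{Homomorphic encryption.} A polynomial-time algorithm $\alg{Hide}(w)$ outputs a decryption key $\dk$ and a string $D$, which consists of the public keys and an encryption of $w$. For every $w$, this string is indistinguishable from the one for $w_0$. A deterministic algorithm computes $y=\alg{Eval}^D(\rho,u)$. Except with negligible probability over $\alg{Hide}$, we have $\alg{Dec}(\dk,y)=U(w;\rho,u)$ for all $\rho,u$. The length of $D$ and the time of $\alg{Eval}$ are at most $s^{1+\epsilon/2}\poly(\kappa)$. The length of $y$ and the time of $\alg{Dec}$ are $\poly(\kappa)$.

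For $\cir$, this is leveled homomorphic encryption from LWE, bootstrapped along a chain of independent keys~\cite{Gen,BV} and applied to a universal circuit~\cite{Val}. For $\ram$, it is the RAM-FHE of Lin, Mook and Wichs~\cite{LMW}, which assumes Ring-LWE with circular security.

\item \emph{RAM delegation with a quasi-linear prover.} A reference string $\sigma$ determines a digest $d$ of any string $D$. For a deterministic $t$-step RAM computation on $D$ and a short input, a prover running in time $(|D|+t)\poly(\kappa)$ certifies the short output. The verifier reads only $\sigma$, $d$, the input, the output and the proof. These lengths and its time are $\poly(\kappa)$. Completeness is perfect. When $d$ is the digest of $D$, no polynomial-time adversary finds an input and an accepted proof of a wrong output, except with negligible probability.

This follows from LWE by Freitag, Pass and Sirkin~\cite{FPS}, building on~\cite{CJJ}; see also~\cite{PP}. Their statements concern hash-tree digests of configurations. We keep $D$ and the short input in separate subtrees and open the output cells.
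\end{enumerate}

Thus the ingredients for $\cir$ follow from LWE alone. We take $\delta$ so small that each of the finitely many factors $\poly(\kappa)$ above, and $\kappa$ itself, is at most $s^{\epsilon/8}$ for large $s$.

\paragraph{The puzzle.}
\begin{itemize}[leftmargin=*]
\item $\alg{Gen}$ runs $(\dk,D)\gets\alg{Hide}(w_0)$ and discards $\dk$. It samples $\sigma$, computes the digest $d$ of $D$, and outputs $\vk=(\sigma,d)$ and $\pp=(\vk,D)$.
\item $\alg{Solve}(\pp,\rho,u)$ outputs $y=\alg{Eval}^D(\rho,u)$ together with a delegation proof for this computation.
\item $\alg{Check}$ verifies the delegation proof.
\end{itemize}
The length of $\pp$ and the time of $\alg{Solve}$ are at most $s^{1+\epsilon}$. The lengths of $\vk$ and of a solution, and the time of $\alg{Check}$, are at most $s^\epsilon$.

\begin{theorem}
\label{thm:puzzle}
Assume the ingredients for $\cls$. The puzzle has expected overhead $s^{\beta_\cls-10\epsilon}$. Under Hypothesis~N it has strict overhead $s^{1-10\epsilon}$.
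\end{theorem}

The proof is in Appendix~\ref{app:puzzle}.

\paragraph{The scheme $\Pi^+$.}
Let $\Pi$ be a scheme, let $\eta\in(0,1)$, and let $s=\lceil\lambda^b\rceil$ for a constant $b\ge1$. Use the puzzle with $\epsilon=\eta/13$, and with $\delta$ small enough that $\kappa\le\lambda$.

Setup additionally samples $(\pp,\vk)$, the hash function $h$, and a uniform salt $\rho_0\in\bits^\kappa$. It appends $(\pp,h,\rho_0)$ to $\pcrs$ and $(\vk,h,\rho_0)$ to $\vcrs$. Key generation and commitment ignore the additions. For a key and a nonce, let $\rho_1$ be the first $\kappa$ bits of the nonce, padded with zeros if necessary, and put
\[
u_1=h(\pk),\qquad u_0=h\bigl(u_1\,\|\,h(\nonce)\bigr).
\]
A proof is $(\pi,z_0,z_1)$, where $\pi$ is a proof of $\Pi$ and $z_i=\alg{Solve}(\pp,\rho_i,u_i)$. The verifier checks all three parts. The solution $z_1$ forces fresh work on a random nonce. The solution $z_0$ handles the original definition, in which the adversary picks the nonce.

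\begin{theorem}[Main theorem]
\label{thm:main}
Assume the ingredients for $\cls$. Whether or not $\Pi$ uses a random oracle, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\Pi^+$ has each of the five basic properties that $\Pi$ has, and makes no further oracle calls. Apart from hashing the key and nonce, it adds at most $s^{1+\eta}$ to $|\pcrs|$ and to the proving time, and at most $s^\eta$ to $|\vcrs|$, the proof length and the verification time.
\item $\Pi^+$ has expected overhead $s^{\beta_\cls-\eta}$.
\item Under Hypothesis N, $\Pi^+$ has strict overhead $s^{1-\eta}$. If in addition $\Pi$ has completeness and designated proving, then $\Pi^+$ satisfies the original definition with overhead $s^{1-\eta}$, over every message distribution.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:transform}. If $s$ is at least the proving time of $\Pi$ and the time to hash the key and nonce, the new proving time is $T=O(s^{1+\eta})$. The overhead in (iii) is then $\Omega(T^{1-2\eta})$. For the TRACE variant of~\cite{ABCM}, knowledge of the trace rests on the same assumptions as before, while non-amortizability no longer uses an idealized model.

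\begin{corollary}[Exact exponent]
\label{cor:exact}
Assume the ingredients for $\ram$, and let $\eta\in(0,1)$. Consider oracle-free schemes with completeness and designated proving, with cost $T=\lambda^b$ for some $b\ge1$ and with $T^\eta$-bit claims. One of them has expected overhead $T^{\beta-\eta}$. None has expected overhead $T^{\beta+2\eta}$.
\end{corollary}

\begin{proof}
The second statement is Theorem~\ref{thm:limit}. For the first, start from any oracle-free scheme with the two properties, such as a signature on $(\cm,\nonce)$. Apply Theorem~\ref{thm:main} with parameter $\eta/3$ and with $s$ a large enough power of $\lambda$. The result has cost $T=\Theta(s^{1+\eta/2})$ and $T^\eta$-bit claims, and $s^{\beta-\eta/3}\ge T^{\beta-\eta}$ for large $\lambda$.
\end{proof}

\section{A Construction without Cryptography, and Limitations}
\label{sec:alg}

Encryption made any $n$ labels equally useful to the reduction. Polynomial interpolation can do the same.

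Let $t=\lfloor\frac12\log s\rfloor$ and $\kappa=\lceil s^\delta\rceil$. Let $\F=\F_{2^{2\kappa}}$ have basis $e_1,\dots,e_{2\kappa}$ over $\F_2$, and let $V_k$ be the span of $e_1,\dots,e_k$. We identify labels with elements of $V_\kappa$. For each $k\le\kappa$ there is a polynomial map $\psi_k:\F\to\F^k$ of degree at most $2^k-1$ that maps $V_k$ bijectively onto $\bits^k$. It can be evaluated in time $\poly(\kappa)$ (Appendix~\ref{app:alg}).

A challenge $\rho$ is a uniform list of matrices $A_{j,i}\in\F^{3\times3}$, for $1\le j\le\kappa$ and $0\le i\le2\kappa$. For a vector $x$ of length at most $2\kappa$, put
\[
Q_\rho(x)=\Bigl[\,\prod_{j=1}^{\kappa}\Bigl(A_{j,0}+\sum_{i\ge1}x_iA_{j,i}\Bigr)\Bigr]_{1,3}.
\]
The solution for a label $u$ is the list of polynomials
\[
G_{k,u}(Z)=\sum_{y\in\bits^t}Q_\rho\bigl(\psi_k(u),\psi_t(Z),y\bigr),
\qquad k=0,\dots,\kappa ,
\]
each written as $\kappa2^t$ coefficients. The solver evaluates and interpolates, in time $4^t\poly(\kappa)$. The verifier tests these identities at a random $Z\in\F$, in time $2^t\poly(\kappa)$. All values of $k$ are included so that the puzzle need not know the number of identities.

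\begin{theorem}
\label{thm:alg}
Assume Hypothesis N for formulas. For every $\eta\in(0,1)$ there is $\delta>0$ for which this puzzle has no setup, challenge length at most $s^\eta$, solving time at most $s^{1+\eta}$, and solution length and checking time at most $s^{1/2+\eta}$. For every adversary and all large $s$,
\[
\Pr\bigl[X>\tau/s^{1-\eta}\bigr]\le(\tau+1)\,2^{-\kappa}.
\]
\end{theorem}

\paragraph{Limitations.}
We do not determine $\beta$. Proving $\beta>0$ would give a polynomially superlinear circuit lower bound for an explicit function. The exact characterization is for expected overhead under open registration. For negligible failure we show only that Hypothesis~N suffices.

The results are asymptotic and lose a factor $s^{O(\eta)}$, so they do not yield a concrete value of $d_a$. The transformation needs a trusted setup, and its recurring guarantee needs a random nonce. The added work is unrelated to the trace. Finally, we bound the cost of accepted proofs. We do not analyze lotteries on the contents of a proof, and we do not prevent one operator from paying another to do its work.

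\section{Conclusion}

Under lattice assumptions, succinct arguments can impose a polynomial expected cost on each self-registered identity exactly when truth tables are polynomially hard to batch, and the two exponents agree. One transformation approaches this exponent starting from any scheme.

Three questions remain. Can negligible failure be obtained from Hypothesis~R in place of Hypothesis~N? Can the gap between overhead and honest cost be made constant? Can the characterization be proved without homomorphic encryption?

\appendix

\section{Non-Amortizability of the Puzzle}
\label{app:puzzle}

Throughout the appendices, inequalities are asserted for large enough values of the parameter.

\subsection{From an attacker to a worst-case evaluator}

\begin{lemma}
\label{lem:eval}
Let $\adv$ be an adversary against the puzzle of Section~\ref{sec:transform}, with online time $\tau$. Let $n=n(s)$ satisfy $1\le n\le\tau$, and put
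\[
\alpha=\Pr[X\ge n],\qquad k=\max\{0,\lfloor\log(n/\kappa)\rfloor\},
\qquad\text{so that }\ 2^k\ge\frac n{2\kappa}.
\]
There are non-uniform randomized algorithms $\alg{Pre}$ and $\alg{Query}$, a polynomial $S$, and a negligible function $\nu$ such that the following holds for every $m$ with $k\le m\le\kappa$, every $s$-program $P$ on $m$ bits, and every $x\in\bits^{m-k}$.
\begin{enumerate}[label=(\alph*)]
\item $\alg{Pre}(P,m)$ takes time at most $S$. From the resulting state, $\alg{Query}(x)$ takes time at most $\tau s^{2\epsilon}$, outputs a table or $\bot$, and restores the state.
\item Over the coins of both algorithms, the output is $(P(x\|j))_{j\in\bits^k}$ with probability at least $\alpha-\nu$. It is a different table with probability at most $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
$\alg{Pre}$ samples $r$ and $K$ and sets $w=(P,m,k,r,K)$. It runs $\alg{Gen}$ with $w$ in place of $w_0$ and keeps $\dk$. It then runs $\adv_0(\pp)$. The time is bounded by a polynomial independent of $m$.

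$\alg{Query}(x)$ runs $\adv_1$ on $\rho=r\oplus(x\|0^{\kappa-m+k})$ and checks every output pair. For each accepted pair, with label $u$ and ciphertext $y$, it writes $\alg{Dec}(\dk,y)$ in position $F_K(u)_{[k]}$ of a table. It outputs the table if all positions are filled, and $\bot$ otherwise. It then undoes its changes to the state. There are at most $\tau$ pairs and $2^k\le\tau$ positions, so the time is $\tO(\tau s^\epsilon)$. This proves (a).

\emph{The table is filled.} Let $\mathsf{Full}$ be the event that every position is filled. Consider the hybrid in which $D$ is produced by $\alg{Hide}(w_0)$, while $r$, $K$ and $\rho$ are chosen as before. Given $w$, $x$ and $D$, one can run the rest of the experiment and decide $\mathsf{Full}$ in polynomial time without $\dk$. By (I1), the probability of $\mathsf{Full}$ changes negligibly.

In the hybrid, $\pp$ is independent of $r$ and $K$. Hence $\rho$ is uniform and independent of $\pp$, and the view of $\adv$ is that of the real experiment. With probability $\alpha$ there are at least $n$ distinct accepted labels. The key $K$ is now used only to compute positions. Replacing $F_K$ by a random function therefore changes $\Pr[\mathsf{Full}]$ negligibly. If $k=0$, one label fills the table. If $k>0$, then $n/2^k\ge\kappa$, and $n$ distinct labels leave a position empty with probability at most
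\[
2^k(1-2^{-k})^n\le2^ke^{-\kappa}\le(2/e)^\kappa .
\]
So $\Pr[\mathsf{Full}]$ is at least $\alpha$ minus a negligible term in the actual run.

\emph{The entries are correct.} By (I2), except with negligible probability every accepted pair has $y=\alg{Eval}^D(\rho,u)$. By correctness of decryption and~\eqref{eq:U}, again except with negligible probability, the bit written in position $j=F_K(u)_{[k]}$ is then $P(x\|j)$.

The negligible bounds are uniform in $(P,m,x)$, because the worst triple for each $s$ can be given to the distinguishers and to the forger as advice. This proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:puzzle}}

\paragraph{Expected overhead.}
Let $\Delta=s^{\beta_\cls-10\epsilon}$. Since $X\le\tau$, we may assume $\beta_\cls>10\epsilon$. Suppose $\E[X]>\tau/\Delta$ for infinitely many $s$, and consider only those $s$. Let $H=\sum_{n\le\tau}1/n=O(\log s)$. Because $\E[X]=\sum_{n=1}^{\tau}\Pr[X\ge n]$, some $n\le\tau$ satisfies
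\begin{equation}
\label{eq:harm}
\alpha:=\Pr[X\ge n]\ge\frac{\tau}{n\Delta H}.
\end{equation}
In particular $\alpha$ is at least an inverse polynomial. Apply Lemma~\ref{lem:eval} with this $n$, so that $\alpha-\nu\ge\alpha/2$. Set
\[
m=k+\lceil\log S\rceil=O(\log s),\qquad L=\lceil2\kappa/\alpha\rceil .
\]

Given an $s$-program $P$ on $m$ bits, run $\alg{Pre}(P,m)$ independently $L$ times. In each copy run $\alg{Query}(x)$ for every $x\in\bits^{m-k}$. For each $x$, keep the first output other than $\bot$.

For a fixed $x$ the $L$ outputs are independent. A union bound over $x$ shows that we obtain the whole truth table of $P$ except with probability
\[
2^m\bigl((1-\alpha/2)^L+L\nu\bigr)\le2^m(e^{-\kappa}+L\nu),
\]
which is negligible. Since $S\le2^{m-k}$, the running time is
\[
\tO\bigl(L\,2^{m-k}\tau s^{2\epsilon}\bigr)
=\tO\Bigl(2^m\kappa^2s^{2\epsilon}\frac{\tau}{\alpha n}\Bigr)
=\tO\bigl(2^m\Delta s^{4\epsilon}\bigr)
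\le2^ms^{\beta_\cls-5\epsilon},
\]
where we used~\eqref{eq:harm} and $\kappa\le s^\epsilon$. The advice is polynomial. Thus $\beta_\cls-5\epsilon$ is achievable, a contradiction.

\paragraph{Strict overhead.}
Now let $\Delta=s^{1-10\epsilon}$ and $n=\lfloor\tau/\Delta\rfloor+1$. Suppose that $\alpha=\Pr[X\ge n]\ge s^{-c}$ for a constant $c$ and infinitely many $s$. For these $s$ we have $n\le\tau$, so Lemma~\ref{lem:eval} applies, and
\begin{equation}
\label{eq:rate}
\tau/2^k\le2\kappa\Delta .
\end{equation}
Put
\[
t=\lfloor\log(s/\kappa^2)\rfloor,\qquad g=\kappa^3,\qquad L=\lceil4g/\alpha\rceil .
\]
A \emph{tape} is a choice of coins for both $\alg{Pre}$ and $\alg{Query}$. Let $S'\ge s$ be a polynomial, independent of $m$, that bounds the advice of these algorithms, the length of $L$ tapes, and the time to write an $s$-program and run $\alg{Pre}$ on it $L$ times. Set $m=k+\lceil\log S'\rceil$, so that $m+t=\Theta(\log s)$.

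Let $C$ be a circuit with $m+t$ inputs and at most $\kappa$ gates. The program
\[
P_C(v)=\bigvee_{y\in\bits^t}C(v,y),\qquad v\in\bits^m,
\]
has size and time $\tO(2^t\kappa)\le s$, so it is an $s$-program in either class. Say that a tape \emph{confirms} $(C,x)$ if, on this tape, $\alg{Pre}(P_C,m)$ followed by $\alg{Query}(x)$ outputs the all-zero table. Call $(C,x)$ \emph{empty} if no satisfying assignment of $C$ begins with $x$.

\emph{Fixing the tapes.} Draw $L$ independent tapes. If $(C,x)$ is empty, each confirms it with probability at least $\alpha/2$. The expected number of confirmations is then at least $2g$. By the Chernoff bound, there are fewer than $g$ with probability at most $e^{-g/4}$.

If $(C,x)$ is not empty, the all-zero table is wrong, so each tape confirms with probability at most $\nu$. There are at least $g$ confirmations with probability at most $\binom Lg\nu^g\le(L\nu)^g\le2^{-g}$.

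There are at most $2^{\kappa^2}$ pairs $(C,x)$. By a union bound, some list of $L$ tapes has the property that a pair is empty if and only if at least $g$ tapes in the list confirm it. We take this list as advice.

\emph{The nondeterministic algorithm.} On input $C$, run $\alg{Pre}(P_C,m)$ on each of the $L$ tapes and keep all the states. For every $x\in\bits^{m-k}$, guess $g$ distinct indices in the list, and check by running $\alg{Query}$ that each of these tapes confirms $(C,x)$. Accept if all checks pass.

Since $\alg{Query}$ restores its state, each outcome depends only on the tape and on $(C,x)$. So there is an accepting path exactly when every $(C,x)$ is empty, that is, when $C$ is unsatisfiable. By $S'\le2^{m-k}$, by~\eqref{eq:rate}, and by $2^t\ge s/(2\kappa^2)$, the time and advice are
\[
\tO\bigl(2^{m-k}g\tau s^{2\epsilon}\bigr)
=\tO\bigl(2^m\kappa^4\Delta s^{2\epsilon}\bigr)
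=\tO\bigl(2^{m+t}\kappa^6s^{-8\epsilon}\bigr)
=\tO\bigl(2^{m+t}s^{-2\epsilon}\bigr).
\]
The algorithm handles all circuits with $\kappa=s^{\Omega(1)}$ gates. This contradicts Hypothesis~N.\qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:transform}

\begin{lemma}
\label{lem:keys}
In a scheme with completeness and designated proving, two independent runs of $\alg{Keygen}$ on an honestly sampled $\pcrs$ give the same public key with negligible probability.
\end{lemma}

\begin{proof}
A forger runs $\alg{Keygen}$ itself and proves honestly for a fixed message and nonce, without calling its proving oracle. By completeness it wins whenever its public key equals the challenge key.
\end{proof}

\paragraph{Part (i).}
The costs follow from those of the puzzle, and they imply that succinctness is preserved. Completeness is immediate.

The added setup data $e=(\pp,h,\rho_0)$ are efficiently samplable and independent of the setup and keys of $\Pi$. An attack on binding thus gives an attack on $\Pi$. The same holds for designated proving. Indeed, $\alg{Solve}$ uses no secret, so the reduction can append $z_0,z_1$ to each answer of its proving oracle and remove them from a forgery.

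For knowledge soundness, let $\adv$ attack $\Pi^+$. Let $\adv_e$ be the adversary against $\Pi$ that appends $e$ to its reference string, runs $\adv$, and drops $z_0,z_1$. The new extractor reads $e$ from $\pcrs$ and runs the extractor of $\Pi$ on $\adv_e$. Its failure probability is at most that for the worst $e$ at each $\lambda$. This is negligible, because the worst $e$ can be given as advice.

\paragraph{Open registration.}
Let $\adv$ attack $\Pi^+$ with online time $\tau$. We build a puzzle adversary $\mathcal B$. If $\Pi$ uses a random oracle, $\mathcal B$ simulates it by lazy sampling.

Given $\pp$, the algorithm $\mathcal B_0$ samples the rest of the setup and runs $\adv_0$. It also samples the last $\lambda-\kappa$ bits of the nonce. Given $\rho$, the algorithm $\mathcal B_1$ uses it as the first $\kappa$ bits of the nonce and runs $\adv_1$. It replaces each output $(\pk,\cm,(\pi,z_0,z_1))$ by $(h(\pk),z_1)$. Its online time is $\tO(\tau s^\epsilon)\le\tau s^{2\epsilon}$.

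The simulation is perfect. Each key counted for $\adv$ gives an accepted label. These labels are distinct unless a collision of $h$ has been found, which has some negligible probability $\nu'$. Outside this event $X_\adv\le X_{\mathcal B}$. By Theorem~\ref{thm:puzzle},
\[
\E[X_\adv]\le\frac{\tau s^{2\epsilon}}{s^{\beta_\cls-10\epsilon}}+\tau\nu'
\le\frac{\tau}{s^{\beta_\cls-13\epsilon}},
\]
which proves (ii). Under Hypothesis N, the same theorem shows that $X_{\mathcal B}\le\tau/s^{1-12\epsilon}$ except with negligible probability. This proves the first statement of (iii).

\paragraph{The original definition.}
Let $\adv$ attack $n$ keys in time $\tau=o(ns^{1-\eta})$. We may assume $n\le\tau$, since otherwise it cannot write $n$ proofs. The message is sampled independently of everything else, so we fix the most favorable one as advice.

Given $\pp$, the algorithm $\mathcal B_0$ samples the setup of $\Pi$, the function $h$ and the $n$ key pairs. None of these depends on the salt. It hashes the public keys, and lays out the input of $\adv$ with the salt left blank. Given $\rho$, the algorithm $\mathcal B_1$ writes $\rho_0=\rho$ and runs $\adv$. It hashes the returned nonce once and outputs the $n$ pairs $(u_0,z_0)$. Its online time is again at most $\tau s^{2\epsilon}$.

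By Lemma~\ref{lem:keys} and collision resistance, the $n$ labels are distinct except with negligible probability. If they are distinct and $\adv$ wins, then
\[
X_{\mathcal B}=n>\tau s^{2\epsilon}/s^{1-10\epsilon}.
\]
By Theorem~\ref{thm:puzzle} this has negligible probability.\qed

\section{Consequences of Fast Batching}
\label{app:limit}

\begin{lemma}
\label{lem:enlarge}
Let $\gamma$ be achievable for $\cls$ with constant $a$, and let $\theta>0$ and $c>a$ be constants. For infinitely many $s$ and every $m$ with $a\log s\le m\le c\log s$, the truth table of any $s^{1-\theta}$-program on $m$ bits can be computed with probability at least $2/3$, in time $\tO(2^ms^\gamma)$ and with $\tO(s^a)$ advice.
\end{lemma}

\begin{proof}
Take $s$ and $k\le m$ as in the definition of achievability. For each $v\in\bits^{m-k}$, the restriction $P(v\|\cdot)$ is an $s$-program. We write it once, in time $\tO(s)\le\tO(2^m)$. Changing $v$ then changes only $O(m)$ constants in its description. For each $v$, run the given algorithm $O(m)$ times, restoring its memory after each run, and take entrywise majorities. A union bound over the $2^m$ entries finishes the proof.
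\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Choose an achievable $\gamma$ and $\theta\in(0,1/2)$ with $\gamma/(1-2\theta)<\beta+\eta$. Let $s$ be as in Lemma~\ref{lem:enlarge}, with $c=a+2$. Let $\lambda$ be the largest integer with $T\le s^{1-2\theta}$. Then $s=O(T^{1/(1-2\theta)})$, and infinitely many $\lambda$ arise in this way. Put $k=\lceil a\log s\rceil$ and $n=2^k$.

In preprocessing, the adversary fixes a message and computes its commitment. It also samples a uniform $\F_2$-affine map $R$ from $\bits^k$ to strings of $\tO(T)$ coins. The strings $R(j)$ are uniform and pairwise independent.

On receiving the nonce, it writes the following program. On input $(j,i)$, run $\alg{Keygen}$ and $\alg{Prove}$ with coins $R(j)$, and output the $i$-th bit of the claim $(\pk,\cm,\pi)$, encoded in $O(\ell)$ bits. The program contains $\pcrs$, the message, the commitment, the nonce and $R$. Its length and time are $\tO(T)\le s^{1-\theta}$. Its truth table has $O(n\ell)$ entries and lists $n$ claims. By Lemma~\ref{lem:enlarge}, the adversary obtains them with probability at least $2/3$ in time
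\[
\tau=\tO(n\ell s^\gamma)=o\bigl(n\ell T^{\beta+\eta}\bigr).
\]

All these claims verify, by perfect completeness. By pairwise independence and Lemma~\ref{lem:keys}, the probability that two of the $n$ keys coincide is negligible. Hence $\E[X]\ge n/2>\tau/(\ell T^{\beta+\eta})$ for infinitely many $\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:R}]
Suppose $\gamma<1$ is achievable with constant $a$. Put $\theta=(1-\gamma)/4$, $t=\lfloor(1-3\theta)\log s\rfloor$ and $m=\lceil(a+1)\log s\rceil$. Let $C$ have $m+t$ inputs and at most $s^\theta$ gates. Then $v\mapsto\bigvee_{y\in\bits^t}C(v,y)$ is an $s^{1-\theta}$-program in either class, and its truth table decides whether $C$ is satisfiable. By Lemma~\ref{lem:enlarge}, for infinitely many $s$ this takes time and advice $\tO(2^ms^\gamma)=\tO(2^{m+t}s^{-\theta})$. This contradicts Hypothesis~R.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}
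\label{app:alg}

Here $\poly(\kappa)$ has absolute degree. We use quasi-linear algorithms for univariate multipoint evaluation and interpolation~\cite{GG}.

\emph{The maps $\psi_k$.} For an $\F_2$-subspace $W\subseteq\F$, the polynomial $L_W(Z)=\prod_{v\in W}(Z+v)$ is additive. For $e\notin W$ it satisfies
\[
L_{W+\langle e\rangle}(Z)=L_W(Z)\bigl(L_W(Z)+L_W(e)\bigr).
\]
We can therefore evaluate $L_W$ in time $\poly(\kappa)$, by adding one basis vector at a time and maintaining the values at $Z$ and at all basis vectors. Let the $i$-th coordinate of $\psi_k$ be $L_W(Z)/L_W(e_i)$, where $W$ is spanned by the $e_j$ with $j\le k$ and $j\ne i$. It has degree $2^{k-1}$, and on $V_k$ it returns the coefficient of $e_i$. The map $\psi_0$ is empty. The efficiency claims follow for small $\delta$.

\emph{Good challenges.} A wrong solution passes $\alg{Check}$ with probability at most $\kappa2^t/|\F|\le2^{-\kappa}$. Let $\Delta=s^{1-\eta}$ and $n=\lfloor\tau/\Delta\rfloor+1$. It suffices to show that the adversary outputs \emph{correct} solutions for $n$ distinct labels with probability at most $2^{-\kappa}$.

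Suppose this fails for infinitely many $s$. There is no setup, so we can fix the most favorable state and coins as advice. The output is then a function of $\rho$. Call $\rho$ \emph{good} if the output contains correct solutions for $n$ distinct labels. More than a $2^{-\kappa}$ fraction of challenges are good. Each solution occupies at least $2^t$ words, so there are at most $\tau/2^t$ well-formed output pairs.

Let $k\ge0$ be the largest integer with $\kappa(2^k-1)<n$. Then $2^k\ge n/(2\kappa)$ and $k=O(\log s)$. Put $m_0=k+2t$ and
\[
\Sigma(\rho)=\sum_{x\in\bits^{m_0}}Q_\rho(x).
\]

\emph{Recognizing correct solutions without error.} A challenge consists of $N=9\kappa(2\kappa+1)$ field elements. Over all challenges, the adversary therefore outputs at most $2^{2\kappa N}\tau$ wrong solutions. Each passes $2N+1$ independent checks with probability at most $2^{-\kappa(2N+1)}$. Since $\tau2^{-\kappa}<1$, some fixed list of $2N+1$ test points rejects all of them. Add this list to the advice. For every $\rho$, we can now identify the correct solutions deterministically, in time $(\tau/2^t)\cdot2^t\poly(\kappa)=\tau\poly(\kappa)$.

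\emph{Computing $\Sigma$ on good challenges.} Summing a correct $G_{k,u}$ over $V_t$ gives $B(u)$, where
\[
B(Y)=\sum_{y\in\bits^{2t}}Q_\rho(\psi_k(Y),y).
\]
This polynomial has degree at most $\kappa(2^k-1)<n$. Its values at any $n$ distinct labels determine it, however the labels were chosen. Summing $B$ over $V_k$ gives $\Sigma(\rho)$. We thus have a deterministic procedure of time $\tau\poly(\kappa)$ that outputs $\Sigma(\rho)$ if $\rho$ is good, and $\bot$ otherwise.

\emph{Computing $\Sigma$ everywhere.} The polynomial $\Sigma$ has degree at most $\kappa$ in $\rho$. Fix any $\rho^*\in\F^N$. For uniform $v\in\F^N$ and each nonzero $\xi\in\F$, the point $\rho^*+\xi v$ is uniform. So for some $v$, at least $2^{-\kappa}(|\F|-1)\ge\kappa+1$ values of $\xi$ give a good challenge.

A nondeterministic algorithm guesses $v$ and $\kappa+1$ distinct values of $\xi$. It runs the procedure at each point, rejects if it sees $\bot$, and otherwise interpolates at $\xi=0$. Some path does not reject, and every such path outputs $\Sigma(\rho^*)$. The time is $\tau\poly(\kappa)$.

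\emph{Encoding a formula.} Let $c_0\in(0,1/2]$ be a small absolute constant. Let $\varphi$ be a formula of size at most $\kappa^{c_0}$ on $m_0$ variables, with constants allowed. The polynomial
\[
W_\varphi(Y)=\sum_{x\in\bits^{m_0}}\varphi(x)\,Y^{\sum_ix_i2^{i-1}}\in\F_2[Y]
\]
is zero exactly when $\varphi$ is unsatisfiable. There are at most $2^\kappa$ such formulas, and each nonzero $W_\varphi$ has fewer than $2^{m_0}$ roots. Since $2^{\kappa+m_0}<|\F|$, some $\omega\in\F$ is a root of no nonzero $W_\varphi$. Add $\omega$ to the advice.

Balance $\varphi$ to depth $O(c_0\log\kappa)$~\cite{Spi}, and arithmetize it over $\F_2$ to obtain $\tilde\varphi$. The arithmetic formula
\[
\tilde\varphi(x)\prod_{i=1}^{m_0}\bigl(1+x_i+x_i\omega^{2^{i-1}}\bigr)
\]
has depth $q=O(c_0\log\kappa+\log m_0)$, and its sum over $\bits^{m_0}$ is $W_\varphi(\omega)$. By Ben-Or and Cleve~\cite{BOC}, it is the $(1,3)$ entry of a product of at most $4^q$ matrices of size $3\times3$, whose entries are affine in $x$. For small $c_0$ we have $4^q\le\kappa$. Padding with identity matrices gives, in time $\poly(\kappa)$, a challenge $\rho^*$ with $\Sigma(\rho^*)=W_\varphi(\omega)$. Unsatisfiability of $\varphi$ can therefore be certified in nondeterministic time $\tau\poly(\kappa)$.

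\emph{Paying for the advice.} Let $S$ be a polynomial bound on the total advice, and put $M=m_0+\lceil\log S\rceil=\Theta(\log s)$. Given a formula of size at most $\kappa^{c_0}$ on $M$ variables, apply the algorithm to each of its $2^{M-m_0}$ restrictions to the last $m_0$ variables, restoring the memory after each run. Since $\tau<n\Delta$, $2^k\ge n/(2\kappa)$ and $4^t\ge s/4$, the time and advice are at most
\[
2^{M-m_0}\,\tau\,\poly(\kappa)\le2^Ms^{-\eta}\poly(\kappa)\le2^Ms^{-\eta/2}
\]
when $\delta$ is small enough in terms of $\eta$. This contradicts Hypothesis~N for formulas.\qed

\end{document}
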